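\documentclass[aps,prx,twocolumn,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rhoid}{\rho_{id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Probabilistic Error Cancellation Can Prepare the Ideal Quantum State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Probabilistic Error Cancellation (PEC) represents the output $\rhoid$ of an ideal circuit as a signed average of noisy states. It recovers expected values at a sampling overhead $\gamma^2$, where $\gamma$ is the quasiprobability norm. However, no copy of $\rhoid$ is ever prepared, and the existing guarantee for error mitigated classical shadows deteriorates to $\gamma^{2n}$ for properties of $n$ copies. We show that the overhead needs to be paid only once. Our main result is a collective operation that turns $\tilde O(\gamma^2n/\epsilon)$ outputs of a PEC experiment into $n$ \emph{physical} copies of the pure state $\rhoid$, with joint infidelity $\epsilon$. This cost is independent of the number of qubits. It is optimal up to factors of $\log\gamma$, and up to a constant at high precision. The operation, which we assume to be noise free, has polynomial size, needs no description of the circuit or its noise other than $\gamma$, and tolerates an imperfect noise model. Thus every protocol that consumes copies of a pure state can be error mitigated at essentially the overhead of a single expected value. Without collective operations, we prove that $\Theta(\gamma^2n^2)$ shots are necessary and sufficient for predicting an arbitrary bounded function of $n$ noise-free snapshots, and that polynomially many shots suffice even for adaptive protocols.
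\end{abstract}

\maketitle

\section{Introduction}

A noisy quantum computer does not prepare the state $\rhoid$ that its circuit describes. Quantum error mitigation compensates for this by running more circuits~\cite{cai}. In Probabilistic Error Cancellation (PEC)~\cite{temme,endo} one samples circuit variants, each of which carries a sign, such that the signed average of their outputs is $\rhoid/\gamma$. Any expected value can then be estimated without bias using $\gamma^2$ times as many shots. The norm $\gamma$ grows exponentially with the expected number of faults, and exponential growth is unavoidable in general~\cite{quek,takagi}. The power of $\gamma$ in the cost of a task therefore decides how large a circuit can be mitigated.

Many uses of a quantum state go beyond one expected value. Jnane \emph{et al.}~\cite{jnane} combined PEC with classical shadows~\cite{hkp} and proved that many linear properties of $\rhoid$ can be predicted at the same overhead $\gamma^2$. They also pointed out three ways in which this falls short of having the ideal state. The signed average exists only in post-processing. The snapshots agree with noise-free snapshots in their mean but not in their distribution. Lastly, their bound for a polynomial of degree $n$ carries the overhead $\gamma^{2n}$, since $n$ copies of a circuit contain $n$ times as many noisy gates.

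Here we ask whether the outputs of a PEC experiment are as useful as the ideal state for \emph{every} purpose, at the overhead $\gamma^2$. Three lines of earlier work bear on this question. First, purity amplification~\cite{cem} produces physical states, and its optimal dimension-independent cost for many output copies was recently established~\cite{lthc,ssw}. However, it returns an eigenvector of the noisy state. For general noise this differs from $\rhoid$ by a coherent mismatch~\cite{koczor} that more copies do not remove. Second, quasiprobability methods~\cite{yuan} have been extended to sampling~\cite{liucai,onishi} and to moments of the state~\cite{zhao}. The sampling methods need no quantum memory, but their bounds in total variation distance grow exponentially with the number of qubits in the worst case. Third, copies of states can be used to simulate the evolution generated by a signed combination of them~\cite{lmr,kimmel}. This will be our basic tool. Its direct use for preparing $n$ copies of $\rhoid$ with infidelity $\epsilon$ costs on the order of $\gamma^3n+\gamma^2n^2/\epsilon$ shots, as we explain in Sec.~\ref{sec:test}.

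We answer the question affirmatively for pure ideal states, and determine what is lost when only classical post-processing is available. Our results are that: (a) $\tilde O(\gamma^2n/\epsilon)$ shots can be converted into $n$ physical copies of $\rhoid$, for any noise that PEC can cancel, and $\Omega(\gamma^2n/\epsilon)$ shots are necessary; (b) the mean of any bounded function of $n$ noise-free snapshots can be predicted from a PEC shadow of size $O(\gamma^2n^2)$, and no single-copy strategy does better in general; (c) adaptive single-copy protocols can also be mitigated with a single factor $\gamma^2$. Throughout, $\tilde O$ hides a factor of at most $\ln^2(2\gamma)$. Result (a) is our main contribution.

We recall PEC and fix notation in Sec.~\ref{sec:prelim}. Section~\ref{sec:main} contains the conversion protocol, which we call PEC distillation, and Sec.~\ref{sec:classical} treats classical post-processing. Applications and open questions follow in Secs.~\ref{sec:app} and~\ref{sec:concl}. All proofs are in the appendices.

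\section{Preliminaries: signed samples\label{sec:prelim}}

Let an ideal circuit on $N$ qubits have the quasiprobability decomposition $\mathcal U_{circ}=\sum_k g_k\mathcal G_k$ into noisy circuits, and set $\gamma:=\norm{g}_1\geq1$. One shot of PEC runs $\mathcal G_k$ with probability $|g_k|/\gamma$ and records the sign of $g_k$. We only use the following description of its output.

\begin{definition}\label{def:signed}
A signed sample of norm $\gamma\geq1$ is a state
\begin{equation*}
\omega=\proj0\otimes\sigma_++\proj1\otimes\sigma_-
\end{equation*}
of a sign qubit and an $N$-qubit register. Its sign $s=\pm1$ is the value of the Pauli operator $Z$ on the sign qubit. Its mean is $A:=\gamma(\sigma_+-\sigma_-)$, and its unsigned state is $\sigma:=\sigma_++\sigma_-$.
\end{definition}

We assume that shots are independent and denote their number by $N_s$. Our protocols know $\gamma$ but not $\sigma_\pm$. If the noise model is exact, then $A=\rhoid$ is a pure state. If we keep only a subsystem, then $A$ is the ideal reduced state, which may be mixed.

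A PEC shadow~\cite{jnane} is obtained by measuring each register with a POVM $\{E_y\}$, such as a random Pauli basis measurement, and storing the pairs $(s,y)$. For any function $f$ it satisfies
\begin{equation}\label{eq:unbiased}
\E[\gamma s f(y)]=\sum_y\tr[E_yA]\,f(y).
\end{equation}

Below, $\norm{\cdot}$ is the operator norm or the Euclidean norm. For a unit vector $\ket\psi$ we write $\psi=\proj\psi$ and $\psi^\perp=\openone-\psi$.

\section{Probabilistic error cancelled states\label{sec:main}}

To cover imperfect noise models from the outset, the lemmas of this section assume only that
\begin{equation}\label{eq:assume}
\ket\psi\text{ is an eigenvector of }A,\qquad\norm{A-\psi}\leq\eta.
\end{equation}
Exact PEC is the case $\eta=0$ and $\psi=\rhoid$.

\subsection{Signed swap tests\label{sec:test}}

Take a target register and a \emph{block} of $b$ signed samples. Let $S_j$ swap the target with the register of sample $j$, and define
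\begin{equation}\label{eq:U}
U_\theta:=e^{i\theta Z_bS_b}\cdots e^{i\theta Z_1S_1}.
\end{equation}
This is density matrix exponentiation~\cite{lmr,kimmel}, in which a negative sign reverses the direction of a partial swap. We write $\langle\cdot\rangle$ for the partial expectation over the block in the state $\omega^{\otimes b}$, which is an operator on the target.

\begin{lemma}[signed swap test]\label{lem:test}
Let $F=(\openone-U_\theta)/2$ with $\theta=\pi\gamma/b$, and let
\begin{equation*}
\kappa=\frac{\pi^2}{4}\Big(\frac{\gamma^2}{b}+\eta^2\Big).
\end{equation*}
Then $\norm{\langle F^\dagger F\rangle-\psi}\leq\kappa$. Moreover, $\ket\psi$ is an eigenvector of $\langle F\rangle$ whose eigenvalue has modulus at least $1-\kappa$.
\end{lemma}

Since $F$ is a Kraus operator of the Hadamard test of $U_\theta$, we can recognise $\psi$ using $O(\gamma^2)$ samples. One could now test unsigned states until one of them passes, with a fresh block for each test. This is wasteful in two ways. The overlap of $\sigma$ with $\psi$ can be as small as $1/\gamma$, so each success costs $\gamma^3$ samples. A similar cubic term appears in streaming purity amplification~\cite{dalzell}. In addition, each of the $n$ outputs needs a final test with error $\epsilon/n$, which costs $\gamma^2n^2/\epsilon$ samples in total.

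\subsection{Details of the protocol}

We remove the first cost by testing a superposition of many candidates against the same few blocks, and amplifying the branch that passes.

\begin{lemma}[selection]\label{lem:select}
Let $m=\lceil2\gamma^2\rceil$ and $K=\lceil25\ln(1+m)\rceil$, and suppose that $\eta^2\leq1/(500K)$. There is a channel, independent of $\sigma_\pm$, that uses $m+K\lceil500\gamma^2K\rceil$ signed samples and outputs one register whose overlap with $\psi$ is at least $1/4$.
\end{lemma}

The difficulty is that amplification also acts on the blocks, so it may produce a wrong state together with blocks that have been disturbed into accepting it. We do not bound this disturbance. Instead, we consider the operator logarithm of the passing probability, and show that it drops when one more, undisturbed block is added unless the amplified state is already correct. Its total drop is only $O(\ln2\gamma)$.

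To remove the second cost, we want one large block to perform the final test on all candidates. The quantum union bound~\cite{gao} permits this when each outcome is almost predetermined. The candidates should therefore be classical mixtures of $\psi$ and states orthogonal to it. Dephasing by a simulated random rotation is not accurate enough, because the partial swaps bring in coherence of order $\gamma^2/b$ from the unknown state $\sigma$. However, the coefficient of this contribution is known, and it can be cancelled exactly with \emph{positive} probabilities.

\begin{lemma}[exact dephasing]\label{lem:dephase}
There is a procedure, independent of $\sigma_\pm$, that uses $\lceil100\gamma^2\rceil+1$ signed samples and applies to a register a channel $\mathcal P$ such that, for every state $X$,
\begin{equation*}
\mathcal P(X)\geq\tfrac49X,\qquad\norm{\psi^\perp\mathcal P(X)\ket\psi}\leq7\eta.
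\end{equation*}
In particular, $\mathcal P(X)$ commutes with $\psi$ when $\eta=0$.
\end{lemma}

Neither lemma depends on $n$ or $\epsilon$. They combine as follows.

\begin{algorithm}[PEC distillation]\label{alg:distil}
The inputs are $\gamma$, $n$ and $\epsilon$.
\begin{itemize}
\item Prepare $J=\lceil20n+80\ln(2/\epsilon)\rceil$ independent candidates, each by Lemma~\ref{lem:select} followed by Lemma~\ref{lem:dephase}.
\item Draw one block of $b=\lceil200\gamma^2n/\epsilon\rceil$ further samples, and set $\theta=\pi\gamma/b$.
\item For each candidate in turn, take a fresh ancilla qubit in the state $\ket+$ and measure the reflection $|1\rangle\langle0|\otimes U_\theta+|0\rangle\langle1|\otimes U_\theta^\dagger$, with the candidate as target and always with the same block. Keep the candidate if the outcome is $-1$.
\item Stop as soon as $n$ candidates have been kept and output them. If this never happens, output any state.\qed
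\end{itemize}
\end{algorithm}

\subsection{Rigorous performance guarantees}

\begin{theorem}[PEC distillation]\label{thm:main}
Let $\gamma\geq1$, $n\geq1$ and $\epsilon\in(0,1)$. Algorithm~\ref{alg:distil} uses
\begin{equation}\label{eq:main}
N_s=O\Big(\gamma^2\Big[\frac n\epsilon+\Big(n+\ln\frac2\epsilon\Big)\ln^2(2\gamma)\Big]\Big)
\end{equation}
signed samples. Whenever their mean is a pure state $\rhoid$, its output $\rho_{out}$ satisfies
\begin{equation*}
\tr[\rhoid^{\otimes n}\rho_{out}]\geq1-\epsilon.
\end{equation*}
If the mean only satisfies $\norm{A-\rhoid}\leq\eta$, with $\eta\leq c/\sqrt{\ln(2\gamma)}$, the infidelity is at most $\epsilon+O(n\eta^2)$. These guarantees can be met with $N\cdot\mathrm{poly}(N_s)$ one- and two-qubit gates. The constant $c>0$ and all implied constants are universal.
\end{theorem}

The term $n\eta^2$ cannot be avoided, since $A$ could itself be a pure state at distance $\eta$ from $\rhoid$. The leading term of Eq.~\eqref{eq:main} is necessary already for one qubit.

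\begin{theorem}[optimality]\label{thm:lower}
Let $\gamma>1$ and $\epsilon\leq1/36$. Consider an unknown pure qubit under depolarising noise whose PEC norm is $\gamma$. Any channel that outputs $n$ copies of every such state with joint infidelity at most $\epsilon$ requires
\begin{equation*}
N_s\geq\frac{(\gamma^2-1)\,n}{500\,\epsilon}.
\end{equation*}
\end{theorem}

Thus, for $\gamma\geq2$ and $\epsilon\leq1/36$, the worst-case cost over noise models is determined up to a factor $O(\ln^2 2\gamma)$. If also $\epsilon\leq\ln^{-3}(2\gamma)$, the first term of Eq.~\eqref{eq:main} dominates and the cost is $\Theta(\gamma^2n/\epsilon)$ for all $n$ and $N$.

\section{Classical post-processing algorithms\label{sec:classical}}

We now turn to devices that must measure each sample as it arrives. In this section the mean $A=\rho$ can be any density matrix, outcome sets are finite, and $\epsilon,\delta\in(0,1)$.

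\subsection{Arbitrary functions of a shadow}

Any analysis of a noise-free shadow of size $n$ is a function $f(y_1,\dots,y_n)$ of its outcomes. Examples are a polynomial in the snapshots, the verdict of a hypothesis test, or one bit of a maximum-likelihood estimate. We normalise $|f|\leq1$ and write $\E_\rho f$ for its mean in the noise-free experiment.

\begin{algorithm}[non-adaptive protocols]\label{alg:product}
Split a PEC shadow of size $nb$ into $n$ batches, with entries $(s_{t,j},y_{t,j})$ for $t\leq n$ and $j\leq b$. Output
\begin{equation*}
\hat f=\frac{\gamma^n}{b^n}\sum_{j_1,\dots,j_n}\Big(\prod_{t=1}^ns_{t,j_t}\Big)f(y_{1,j_1},\dots,y_{n,j_n}).
\end{equation*}
\end{algorithm}

This is a multi-sample U-statistic~\cite{hoeffding,kuntz}. Its analysis is a short variation of that in Ref.~\cite{jnane}, in which we keep the orders of the variance expansion separate.

\begin{theorem}[non-linear properties]\label{thm:product}
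The estimator $\hat f$ has mean $\E_\rho f$ and variance at most $(1+\gamma^2/b)^n-1$. Consequently, a PEC shadow of size
\begin{equation*}
N_s=O\big(\gamma^2n^2\epsilon^{-2}\ln(2M/\delta)\big)
\end{equation*}
predicts $M$ such means to accuracy $\epsilon$ with probability $1-\delta$. With a collective measurement, the same variance bound holds for estimating $\tr[O\rho^{\otimes n}]$ for any observable with $\norm O\leq1$.
\end{theorem}

The cost is quadratic in $n$, whereas Theorem~\ref{thm:main} is linear. The next result shows that linear cost needs both purity and collective operations.

\begin{theorem}[quadratic lower bound]\label{thm:quadratic}
Let $\gamma>1$, $\epsilon\leq1/2$ and $N_*=(\gamma^2-1)n^2/(200\epsilon^2)$. Let the first qubit suffer depolarising noise whose PEC norm is $\gamma$. There is a function $|f|\leq1$ of $n$ measurements of $Z$ on this qubit such that estimating $\E_\rho f$ to accuracy $\epsilon$ with probability $3/4$ requires $N_s\geq N_*$ in each of the following cases:
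(a) $\rho$ may be mixed, and all measurements are allowed;
(b) $\rho$ is promised to be pure, $2^{N-1}\geq4N_*^2$, and all adaptive single-copy measurements are allowed.
\end{theorem}

\subsection{Adaptive protocols}

An adaptive protocol chooses its next POVM $\{E_{y|h}\}_y$ according to the history $h$ of earlier outcomes. Algorithm~\ref{alg:product} would then need fresh data for each of exponentially many histories, while following one history and multiplying its signs costs $\gamma^{2n}$.

We avoid both costs by continuing the protocol with an outcome of our own choosing. The observed signed outcome only corrects later choices. The rule is an instance of Blackwell approachability~\cite{blackwell} with matrix multiplicative weights~\cite{ahk}.

Fix functions $|f_1|,\dots,|f_M|\leq1$ of the full history. For $h=(y_1,\dots,y_t)$, define the operator on $n$ copies
\begin{equation*}
B^{(i)}_h=\sum_{y_{t+1},\dots,y_n}f_i(y_1,\dots,y_n)\,\openone^{\otimes t}\otimes\bigotimes_{u=t+1}^nE_{y_u|y_{<u}},
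\end{equation*}
and let $B_h=\bigoplus_i\big(B_h^{(i)}\oplus-B_h^{(i)}\big)$.

\begin{algorithm}[adaptive protocols]\label{alg:adaptive}
Set $\Lambda=nN\ln2+\ln(4M/\delta)$, $R=\lceil36\gamma^2n\Lambda/\epsilon^2\rceil$ and $\beta=\sqrt{\Lambda/(nR)}/(2\gamma)$. Initialise $G=0$ once. Generate $R$ histories, each starting from the empty history and growing by $n$ steps of the following form.
\begin{itemize}
\item Choose an outcome $x$ that maximises $\tr[e^{\beta G}B_{hx}]$.
\item Measure a fresh sample with $\{E_{y|h}\}_y$ and obtain $(s,y)$.
\item Add $\gamma sB_{hy}-B_{hx}$ to $G$, and replace $h$ by $hx$.\qed
\end{itemize}
\end{algorithm}

\begin{theorem}[adaptive protocols]\label{thm:adaptive}
Algorithm~\ref{alg:adaptive} uses
\begin{equation*}
N_s=O\big(\gamma^2n^2\epsilon^{-2}[nN+\ln(M/\delta)]\big)
\end{equation*}
samples, and only measurements of the original protocol. With probability at least $1-\delta$, the average of every $f_i$ over the $R$ generated histories is within $\epsilon$ of $\E_\rho f_i$.
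\end{theorem}

Algorithms~\ref{alg:product} and~\ref{alg:adaptive} take exponential classical time in general, and an efficient version for all efficiently computable $f$ is unlikely. Indeed, measure $\sum_x\ket{x,a\cdot x}$ in the standard basis with bit-flip noise on the last qubit, and let $f$ be a bit of $a$ found by Gaussian elimination. Predicting $\E_\rho f$ from these data amounts to learning parities with noise.

\section{Applications\label{sec:app}}

Infidelity $\epsilon$ implies trace distance at most $\sqrt\epsilon$, so Theorem~\ref{thm:main} has the following immediate consequence.

\begin{corollary}\label{cor:all}
Any protocol that consumes $n$ copies of a pure state $\rhoid$ can be run on $\tilde O(\gamma^2n/\Delta^2)$ signed samples, with its classical or quantum output changed by at most $\Delta$ in trace distance. The additional gate count is polynomial.
\end{corollary}

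\noindent\textbf{Noise-free shadows and entropies:}
Measuring the distilled copies gives snapshots that are jointly close to noise-free snapshots in distribution, so any existing analysis applies to them. Joint measurements can also be used. The pure-state shadows of Ref.~\cite{gps} predict $M$ observables with $\norm O\leq1$ and $\tr[O^2]\leq B$ from $O((\sqrt B/\epsilon+1/\epsilon^2)\ln 2M)$ copies. At constant confidence they inherit the overhead $\tilde O(\gamma^2)$. Similarly, the cyclic shift test~\cite{ekert} estimates the R\'enyi moment $\tr[\rho_Q^n]$ of any subsystem $Q$ of $\rhoid$ to accuracy $\epsilon$ from $\tilde O(\gamma^2n/\epsilon^2)$ shots, regardless of the size of $Q$.

\noindent\textbf{Sampling:}
Producing samples from the ideal output distribution is called strong error mitigation in Ref.~\cite{quek}. Corollary~\ref{cor:all} yields $n$ samples to joint total variation distance $\Delta$ from $\tilde O(\gamma^2n/\Delta^2)$ shots. The single-copy bounds of Ref.~\cite{onishi} contain a factor $2^{H_{1/2}}$, where $H_{1/2}\leq N$ is a R\'enyi entropy of the measured distributions. Collective processing removes this factor.

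\noindent\textbf{Purification without coherent mismatch:}
Let $\mathcal E$ be any known invertible channel. Its inverse has a quasiprobability decomposition into channels with $\gamma=\norm{\mathcal E^{-1}}_\diamond$~\cite{regula}. Hence $\tilde O(\norm{\mathcal E^{-1}}_\diamond^2\,n/\epsilon)$ copies of $\mathcal E(\psi)$ suffice to recover $\psi^{\otimes n}$ with infidelity $\epsilon$, for every unknown pure state $\psi$. This includes amplitude damping and biased Pauli noise, for which the dominant eigenvector of $\mathcal E(\psi)$ is generally not $\psi$.

\section{Discussion and Conclusion\label{sec:concl}}

We have shown that a pure state which is available only as a signed average can be made physical at essentially the overhead of estimating one of its expected values. The multiplicative overhead that Ref.~\cite{jnane} established for linear properties therefore extends to all tasks, up to a factor $\ln^2(2\gamma)$. With classical post-processing the factor $\gamma^2$ is still paid only once, but the number of copies is squared.

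Our results do not remove the exponential growth of $\gamma$ with the number of faults. The lower bounds concern the worst case over noise models, and particular models may be cheaper. Moreover, PEC distillation assumes a reliable processor that holds many registers. Its gate count depends on the length of the preparation only through $\gamma$, and it needs no description of that preparation. It is thus suited to long or analogue preparations whose outputs are handed to a protected processor, as considered in Ref.~\cite{kannan}, rather than to present-day hardware.

We leave open whether the logarithms in Eq.~\eqref{eq:main} can be removed at constant $\epsilon$, and whether the factor $nN$ separating Theorems~\ref{thm:quadratic} and~\ref{thm:adaptive} is necessary.

\appendix

\section{Details of PEC distillation}

\subsection{Signed swap test (Lemma~\ref{lem:test})}

\begin{proof}
We have $e^{i\theta Z_jS_j}=\cos\theta+i\sin\theta\,Z_jS_j$, and the partial expectation of $Z_jS_j$ is $\sigma_+-\sigma_-=A/\gamma$. As the samples are independent,
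\begin{equation*}
\langle U_\theta\rangle=(\cos\theta+i\sin\theta\,A/\gamma)^b.
\end{equation*}
For an eigenvalue $x$ of $A$ we have $|x|\leq\gamma$, and the bracket equals $\E e^{i\theta Y}$ for a random sign $Y$ of mean $x/\gamma$. Taylor's theorem gives $|\E e^{i\theta Y}-e^{i\theta x/\gamma}|\leq\theta^2/2$. Both numbers have modulus at most one, so
\begin{equation*}
\norm{\langle U_\theta\rangle-e^{i\pi A}}\leq b\theta^2/2=\pi^2\gamma^2/(2b).
\end{equation*}
Now $F^\dagger F=(2-U_\theta-U_\theta^\dagger)/4$. Hence $\langle F^\dagger F\rangle$ is within $\pi^2\gamma^2/(4b)$ of $\sin^2(\pi A/2)$, which by Eq.~\eqref{eq:assume} is within $\pi^2\eta^2/4$ of $\psi$.

Finally, $\langle F\rangle$ is a function of $A$, so $\ket\psi$ is an eigenvector. Since $(F+F^\dagger)/2=F^\dagger F$, the real part of its eigenvalue is at least $1-\kappa$.
\end{proof}

\subsection{Selection (Lemma~\ref{lem:select})}

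We use an operator-valued version of the potential argument for multiplicative weights~\cite{ahk}. The amplification step is built from the derivative of the operator logarithm, which also underlies the decoder of Beigi and Tomamichel~\cite{beigi}.

\begin{proof}
\emph{Construction.} Take $m$ samples and discard their signs. We call their registers $1,\dots,m$. Take also $K$ blocks of size $b=\lceil500\gamma^2K\rceil$, so that Lemma~\ref{lem:test} holds with $\kappa\leq1/(100K)$. The joint state is $\Sigma=\sigma^{\otimes m}\otimes\omega^{\otimes Kb}$.

Let $F_i$ be the contraction $F$ acting on register $1$ and block $i$. Let $T_i=F_i\cdots F_1$ with $T_0=\openone$, and let $S_{1a}$ swap registers $1$ and $a$. With an additional index register, define
\begin{equation*}
L_i=\frac1{\sqrt m}\sum_{a=1}^m\ket a\otimes T_iS_{1a},\qquad X_i=L_i^\dagger L_i.
\end{equation*}
Then $X_0=\openone$ and
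\begin{equation}\label{eq:diff}
X_i-X_{i+1}=L_i^\dagger(\openone-F_{i+1}^\dagger F_{i+1})L_i\geq0.
\end{equation}
For $t\geq1/m$ let $W_{i,t}=L_i(X_i+t)^{-1}$. These are the Kraus operators of a trace non-increasing operation, because
\begin{equation}\label{eq:success}
\int_{1/m}^\infty W_{i,t}^\dagger W_{i,t}\,dt=\frac{mX_i}{\openone+mX_i}\leq\frac m{m+1}.
\end{equation}
Our channel picks $i\in\{0,\dots,K-1\}$ uniformly, applies this operation and outputs register $1$. If the operation fails, it outputs any state. Let $\tau_i$ be the marginal of $\int_{1/m}^\infty W_{i,t}\Sigma W_{i,t}^\dagger\,dt$ on register $1$. It suffices to prove
\begin{equation}\label{eq:goals}
\tr\,\tau_i\geq0.3,\qquad\frac1K\sum_{i=0}^{K-1}\tr[\psi^\perp\tau_i]\leq0.05.
\end{equation}

\emph{The operation often succeeds.} Write $A\ket\psi=\mu\ket\psi$, where $\mu\geq1-\eta\geq1/\sqrt2$. For any vector $\ket v$, the Cauchy--Schwarz inequality gives
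\begin{align*}
\frac\mu\gamma|\langle v|\psi\rangle|&\leq\sum_\pm\sqrt{\langle v|\sigma_\pm|v\rangle\langle\psi|\sigma_\pm|\psi\rangle}\leq\sqrt{\langle v|\sigma|v\rangle}.
\end{align*}
Thus $\sigma\geq\psi/m$. It follows that $\sigma^{\otimes m}$ is a mixture of product states in which, with total weight at least $1-1/e$, some register $a$ is exactly in the state $\psi$.

Fix such a component and put $Y=S_{1a}T_i^\dagger T_iS_{1a}$. Then $0\leq Y\leq\openone$ and $Y\leq mX_i$. Operator monotonicity of $x/(1+x)$ yields
\begin{equation*}
\frac{mX_i}{\openone+mX_i}\geq\frac Y{\openone+Y}\geq\frac Y2.
\end{equation*}
The blocks are independent, so the partial expectation of $T_i$ over them is $\langle F\rangle^i$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:test}, the expectation of $Y$ in this component is at least
\begin{equation*}
|\langle\psi|\langle F\rangle^i|\psi\rangle|^2\geq(1-\kappa)^{2K}\geq0.98.
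\end{equation*}
By Eq.~\eqref{eq:success}, $\tr\,\tau_i\geq0.49(1-1/e)>0.3$.

\emph{Its output is rarely wrong.} Define the potential
\begin{align*}
\Phi_i&=\tr[\Sigma\ln(\openone+mX_i)]\\
&=\int_{1/m}^\infty\tr\big[\Sigma\big(t^{-1}-(X_i+t)^{-1}\big)\big]dt.
\end{align*}
We have $\Phi_0=\ln(1+m)$ and $\Phi_K\geq0$. For positive definite $P$ and $Q$, expanding $(Q^{-1}-P^{-1})Q(Q^{-1}-P^{-1})\geq0$ shows that
\begin{equation*}
Q^{-1}-P^{-1}\geq P^{-1}(P-Q)P^{-1}.
\end{equation*}
We apply this with $P=X_i+t$ and $Q=X_{i+1}+t$ and insert Eq.~\eqref{eq:diff}:
\begin{align*}
\Phi_i-\Phi_{i+1}&\geq\int_{1/m}^\infty\!\tr\big[W_{i,t}\Sigma W_{i,t}^\dagger(\openone-F_{i+1}^\dagger F_{i+1})\big]dt\\
&=\tr\big[\tau_i(\openone-\langle F^\dagger F\rangle)\big]\\
&\geq\tr[\psi^\perp\tau_i]-\kappa.
\end{align*}
The equality holds because $W_{i,t}$ acts trivially on block $i+1$, which is therefore still independent and in the state $\omega^{\otimes b}$. Summing over $i$ bounds the average in Eq.~\eqref{eq:goals} by $\ln(1+m)/K+\kappa\leq0.05$.
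\end{proof}

\subsection{Exact dephasing (Lemma~\ref{lem:dephase})}

\begin{proof}
One partial swap, followed by discarding the sample, maps a state $X$ to
\begin{equation}\label{eq:step}
\cos^2\theta\,X+\sin^2\theta\,\sigma+\frac{i\sin\theta\cos\theta}\gamma[A,X].
\end{equation}
Let $b=\lceil100\gamma^2\rceil$ and define $\theta\in(0,\pi/2)$ by $\tan\theta=\gamma\tan(\pi/b)$. Let $\mathcal R$ be the channel that applies $U_\theta$ or $U_{-\theta}$ with equal probability and discards the block.

Complete $\ket\psi$ to an orthonormal eigenbasis of $A$, and let $\ket\phi$ be another vector of this basis. Let $\nu$ be the eigenvalue of $\ket\psi$ minus that of $\ket\phi$, so that $|\nu-1|\leq2\eta$. Put $c(X)=\langle\psi|X|\phi\rangle$ and
\begin{equation*}
z_\nu=\cos\theta\,(\cos\theta+i\nu\sin\theta/\gamma).
\end{equation*}
Equation~\eqref{eq:step} maps $c(X)$ to $z_\nu c(X)+\sin^2\theta\,c(\sigma)$, and reversing $\theta$ conjugates $z_\nu$. Therefore
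\begin{gather*}
c(\mathcal R(X))=-r_\nu\,c(X)+u_\nu\,c(\sigma),\\
r_\nu=-\mathrm{Re}\,z_\nu^b,\qquad u_\nu=\sin^2\theta\sum_{k=0}^{b-1}\mathrm{Re}\,z_\nu^k.
\end{gather*}

The numbers $r:=r_1$ and $u:=u_1$ depend only on $\gamma$. Since $b\geq100$, we have $\tan(\pi/b)\leq3.15/b$ and hence $b\sin^2\theta\leq0.1$. Our choice of $\theta$ gives $\arg z_1=\pi/b$, so $z_1^b=-r$ with $r\geq\cos^{2b}\theta\geq0.9$. Also $u\leq0.1$, and $u=\sin^2\theta\,\mathrm{Re}[(1+r)/(1-z_1)]>0$. Thus $w:=u/(r-u)$ lies in $(0,1/8]$. Define
\begin{equation*}
\mathcal P(X)=\frac{rX+\mathcal R(X)+w\,\mathcal R(\sigma)}{r+1+w}.
\end{equation*}
This is a random choice between doing nothing, applying $\mathcal R$, and replacing the register by a fresh unsigned sample before applying $\mathcal R$. The first option has probability at least $0.9/2.025=4/9$, which proves the first claim. Moreover,
\begin{equation*}
c(\mathcal P(X))=\frac{(r-r_\nu)c(X)+[u_\nu-w(r_\nu-u_\nu)]c(\sigma)}{r+1+w},
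\end{equation*}
and both coefficients vanish at $\nu=1$.

For general $\nu$, we have $|z_\nu|\leq1$ because $|\nu|\leq\tr|A|\leq\gamma$. For $k\leq b$ it follows that $|z_\nu^k-z_1^k|\leq2\eta b\tan(\pi/b)\leq7\eta$. Hence $|r_\nu-r|\leq7\eta$ and $|u_\nu-u|\leq0.7\eta$, which gives $|c(\mathcal P(X))|\leq7\eta(|c(X)|+|c(\sigma)|)$. We take the Euclidean norm over $\phi$ and use that $\norm{\psi^\perp X\ket\psi}\leq1/2$ for every state $X$. This proves the second claim.
\end{proof}

\section{Proofs of performance guarantees}

\subsection{Sample complexity and fidelity (Theorem~\ref{thm:main})}

We use Gao's quantum union bound~\cite{gao}: for any state $\Sigma$ and orthogonal projectors $\Pi_1,\dots,\Pi_k$,
\begin{equation}\label{eq:gao}
\tr[\Pi_k\cdots\Pi_1\Sigma\Pi_1\cdots\Pi_k]\geq1-4\sum_a\tr[(\openone-\Pi_a)\Sigma].
\end{equation}

\begin{proof}
The sample count is immediate from Lemmas~\ref{lem:select} and~\ref{lem:dephase} and the values of $J$ and $b$. We treat the exact and the imperfect case together. Choose $c$ small enough that $\eta^2\leq1/(500K)$.

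Let $\ket\psi$ be the top eigenvector of $A$, with eigenvalue $\mu$. Weyl's inequalities give Eq.~\eqref{eq:assume}. Applying $\openone-\rhoid$ to $A\ket\psi=\mu\ket\psi$ shows that the trace distance between $\psi$ and $\rhoid$ is at most $\eta/\mu\leq2\eta$.

Each candidate is in a state $\tau$ with $q:=\langle\psi|\tau|\psi\rangle\geq1/9$ and $\norm{\psi^\perp\tau\ket\psi}\leq7\eta$. We will only use $q\geq1/10$. Put $\ket\chi=\tau\ket\psi/\sqrt q$. The operator $\tau-\proj\chi$ is positive by the Cauchy--Schwarz inequality, and it annihilates $\ket\psi$. We may therefore regard each candidate as independently \emph{good} or \emph{bad}. With probability $\norm\chi^2\geq1/10$ it is good, meaning that it is in the pure state proportional to $\ket\chi$. This state is within trace distance $70\eta$ of $\psi$ and $72\eta$ of $\rhoid$. Otherwise it is bad, meaning that its state is supported orthogonally to $\psi$.

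By Chernoff's bound, fewer than $n$ candidates are good with probability at most $e^{-J/80}\leq\epsilon/2$. Condition on a pattern with at least $n$ good candidates, and let $T$ be the position of the $n$th. For $a\leq T$, let $\Pi_a$ be the projector for keeping candidate $a$ if it is good, and for rejecting it if it is bad. Let $\Pi_{T+1}$ project the first $n$ good candidates onto $\rhoid^{\otimes n}$.

The right-hand side of Eq.~\eqref{eq:gao} is evaluated in the initial state, where the block is undisturbed. The projector for keeping a candidate has partial expectation $F^\dagger F$ in the ancilla state $\ket+$. By Lemma~\ref{lem:test}, each of the first $T$ terms is at most $\kappa$, plus $(70\eta)^2$ for each of the $n$ good candidates. The last term is at most $n(72\eta)^2$.

If the first $T$ outcomes follow the pattern, the algorithm outputs exactly the first $n$ good candidates. Thus the left-hand side of Eq.~\eqref{eq:gao} is a lower bound on the conditional fidelity. The expected waiting time for $n$ good candidates is at most $10n$, so the infidelity is at most
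\begin{equation*}
\frac\epsilon2+40n\kappa+O(n\eta^2)=\frac\epsilon2+\frac{10\pi^2\gamma^2n}b+O(n\eta^2).
\end{equation*}
Since $b\geq200\gamma^2n/\epsilon$, this is at most $\epsilon+O(n\eta^2)$.

It remains to count gates. A controlled partial swap takes $O(N)$ gates, which accounts for everything except the operation in Eq.~\eqref{eq:success}. Regard that operation as one operator $W$ that maps $\ket v$ to the square-integrable function $t\mapsto W_{i,t}\ket v$. Truncating at $t=\zeta^{-2}$ changes $W$ by at most $\zeta$ in norm. Since $\norm{\partial_tW_{i,t}}\leq m^2$, rounding $t$ to a grid of spacing $\zeta^2/m^2$ changes it by at most another $\zeta$. With $\zeta=10^{-3}/m$ we obtain $\mathrm{poly}(m)$ Kraus operators, and their stacked operator has norm at most $1-\Omega(1/m)$.

Each $L_i$ has an explicit block encoding by controlled swaps and Hadamard tests, and each $X_i+t$ has condition number at most $m+1$. Matrix inversion and uniform singular value amplification of block encodings~\cite{gslw} therefore implement the stacked operator to any constant accuracy with $N\cdot\mathrm{poly}(m)$ gates. We can thus ensure an overlap of at least $0.225$ in Lemma~\ref{lem:select}, which gives $q\geq1/10$. This approximation has no other effect, because Lemma~\ref{lem:dephase} holds for every input state.
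\end{proof}

\subsection{Optimality (Theorem~\ref{thm:lower})}

The channel $\mathcal D(\rho)=\lambda\rho+(1-\lambda)\openone/2$ is inverted by signed Pauli operations with norm $\gamma=(3/\lambda-1)/2$~\cite{temme}. For this value,
\begin{equation}\label{eq:lambda}
\frac{4\lambda^2}{1-\lambda^2}=\frac9{(\gamma-1)(\gamma+2)}\leq\frac9{\gamma^2-1}.
\end{equation}
A signed sample is obtained from $\mathcal D(\rho)$ by a fixed channel, so it suffices to bound the number of copies of $\mathcal D(\rho)$. We use
\begin{equation*}
Q(\rho_1\|\rho_0)=\tr[\rho_1^2\rho_0^{-1}]=1+\tr[(\rho_1-\rho_0)^2\rho_0^{-1}],
\end{equation*}
which is multiplicative and does not increase under channels~\cite{petz}. Inverses are taken on the common support. The argument is a finite-difference form of one used by Marvian for coherence distillation~\cite{marvian}.

\begin{proof}
Choose $\alpha\in(0,\pi/4]$ with $\sin\alpha\cos\alpha=3\sqrt\epsilon$, so that $\sin^2\alpha\leq18\epsilon$. Take qubit states with $\langle\psi_0|\psi_1\rangle=\cos\varphi$, where $\cos^n\varphi=\cos\alpha$. Then
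\begin{equation*}
n\sin^2\varphi\leq-\ln\cos^2\alpha\leq2\sin^2\alpha\leq36\epsilon.
\end{equation*}
As $(\psi_1-\psi_0)^2=\sin^2\varphi\,\openone$, Eq.~\eqref{eq:lambda} gives
\begin{equation*}
Q(\mathcal D(\psi_1)\|\mathcal D(\psi_0))\leq1+\frac{324\,\epsilon}{n(\gamma^2-1)}.
\end{equation*}

Let $\rho_0,\rho_1$ be the two outputs and $\ket{\Psi_k}=\ket{\psi_k}^{\otimes n}$. Write $\ket{\Psi_1}=\cos\alpha\ket{\Psi_0}+\sin\alpha\ket v$, with $\ket v$ a unit vector orthogonal to $\ket{\Psi_0}$. The fidelity assumption gives $\norm{\rho_k-\Psi_k}\leq\sqrt\epsilon$ and $\langle v|\rho_0|v\rangle\leq\epsilon$. With $D=\rho_1-\rho_0$ we get $|\langle v|D|\Psi_0\rangle|\geq3\sqrt\epsilon-2\sqrt\epsilon$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\epsilon\leq\langle v|\rho_0|v\rangle\langle\Psi_0|D\rho_0^{-1}D|\Psi_0\rangle\leq\epsilon\,[Q(\rho_1\|\rho_0)-1].
\end{equation*}
Thus $Q(\rho_1\|\rho_0)\geq2$, and monotonicity yields $324\,\epsilon N_s\geq n(\gamma^2-1)\ln2$.
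\end{proof}

\section{Classical post-processing}

\subsection{Non-linear properties (Theorem~\ref{thm:product})}

\begin{proof}
We prove the version for observables, which is a quantum U-statistic~\cite{guta}. The statement for $\hat f$ is the special case in which the registers hold measurement outcomes and $O$ is the diagonal operator $f$.

For $\underline j=(j_1,\dots,j_n)$, let $H_{\underline j}$ be $\gamma^nZ^{\otimes n}\otimes O$ acting on sample $j_t$ of each batch $t$. We measure $H=b^{-n}\sum_{\underline j}H_{\underline j}$, whose mean is $o=\tr[O\rho^{\otimes n}]$.

Consider two tuples that agree exactly on the set of batches $I$. A sample selected in a batch outside $I$ occurs in only one factor of $H_{\underline j}H_{\underline j'}$, and averaging over it inserts $\rho$ into that slot of $O$. For a sample in $I$ the signs cancel. Hence
\begin{equation*}
\E[H_{\underline j}H_{\underline j'}]=\gamma^{2|I|}\tr[\sigma^{\otimes|I|}O_I^2]\leq\gamma^{2|I|}.
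\end{equation*}
Here $O_I$ is the partial expectation of $O$ in $\rho$ over the slots outside $I$, and $\norm{O_I}\leq1$ because $\rho$ is a state. For empty $I$ the value is $o^2$. The fraction of pairs with a given $I$ is at most $b^{-|I|}$, so
\begin{equation*}
\mathrm{Var}[H]\leq\sum_{I\neq\emptyset}(\gamma^2/b)^{|I|}=(1+\gamma^2/b)^n-1.
\end{equation*}
For $b=\lceil8\gamma^2n/\epsilon^2\rceil$ this is at most $\epsilon^2/4$. The claim for $M$ functions follows from Chebyshev's inequality, the median of $O(\ln(2M/\delta))$ repetitions and a union bound.
\end{proof}

\subsection{Quadratic lower bound (Theorem~\ref{thm:quadratic})}

\begin{proof}
Let $f=1$ if all $n$ measured bits are $0$, and $f=-1$ otherwise. For $\rho_q=\mathrm{diag}(1-q,q)$ its mean is $2(1-q)^n-1$. The means for $q=0$ and $q=2\epsilon/n$ differ by at least $2(1-e^{-2\epsilon})>2\epsilon$. A successful estimator must therefore have output distributions at total variation distance at least $1/2$ in these two cases.

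By Eq.~\eqref{eq:lambda}, $Q(\mathcal D(\rho_q)\|\mathcal D(\rho_0))\leq1+9q^2/(\gamma^2-1)$. These states commute. For $N_s<N_*$, the trace distance of their $N_s$-fold tensor powers is consequently at most $\frac12\sqrt{e^{0.18}-1}<1/4$. This proves (a).

For (b), put $d=2^{N-1}$ and
\begin{equation*}
\ket\psi=\sqrt{1-q}\ket0\ket{\phi_0}+\sqrt q\ket1\ket{\phi_1},
\end{equation*}
where $\ket{\phi_0},\ket{\phi_1}\in\mathbb C^d$ are independent and Haar random. The mean of $f$ is unchanged. Following the one-sided likelihood method of Ref.~\cite{cchl}, we compare this ensemble with $\bar\rho=\rho_q\otimes\openone/d$.

Let $\ket\xi$ be defined like $\ket\psi$, but with complex Gaussian vectors of covariance $\openone/d$. By phase invariance, $\E\psi^{\otimes N_s}$ and $\E\proj\xi^{\otimes N_s}$ are block diagonal in the number $k$ of first qubits equal to $1$. Their blocks differ by the factor $c_kc_{N_s-k}\leq e^{N_s^2/2d}$, where $c_k=\prod_{j<k}(1+j/d)$ is the $2k$th moment of the Gaussian norm. Hence
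\begin{equation*}
\E\psi^{\otimes N_s}\geq e^{-N_s^2/2d}\,\E\proj\xi^{\otimes N_s}.
\end{equation*}

Absorb the noise and the PEC operations into the measurements. The effect of any transcript of an adaptive single-copy protocol is then a sum of operators $\bigotimes_t\proj{v_t}$. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries~\cite{marcus}, so Wick's formula gives
\begin{equation*}
\E\prod_t|\langle v_t|\xi\rangle|^2=\mathrm{per}\big[\langle v_t|\bar\rho|v_{t'}\rangle\big]\geq\prod_t\langle v_t|\bar\rho|v_t\rangle.
\end{equation*}
Every transcript is thus at least $e^{-N_s^2/2d}$ times as likely for the ensemble as for $\bar\rho$. For $N_s<N_*$, the two distributions are within $N_s^2/2d\leq1/8$ of each other. By part (a), the transcript distributions of the ensembles with $q=0$ and $q=2\epsilon/n$ are at distance less than $1/8+1/4+1/8=1/2$, a contradiction.
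\end{proof}

\subsection{Adaptive protocols (Theorem~\ref{thm:adaptive})}

\begin{proof}
The algorithm takes $N_s=nR\geq\Lambda$ steps. Each $B_h^{(i)}$ is a combination of the effects of a POVM with coefficients in $[-1,1]$, so $\norm{B_h}\leq1$. The increment $C=\gamma sB_{hy}-B_{hx}$ therefore satisfies $\norm{\beta C}\leq2\beta\gamma\leq1$.

By Eq.~\eqref{eq:unbiased}, the conditional mean of $\gamma sB_{hy}$ given the past is $\sum_y\tr[E_{y|h}\rho]B_{hy}$, which is a convex combination. The choice of $x$ then ensures that $\tr[e^{\beta G}C]$ has non-positive conditional mean. The Golden--Thompson inequality, together with $e^a\leq1+a+a^2$ for $|a|\leq1$, gives
\begin{equation*}
\E\big[\tr\,e^{\beta(G+C)}\,\big|\,\text{past}\big]\leq(1+4\beta^2\gamma^2)\,\tr\,e^{\beta G}.
\end{equation*}
The dimension of $G$ is $2M2^{nN}=\frac\delta2e^\Lambda$, so at the end $\E\,\tr\,e^{\beta G}\leq\frac\delta2e^{2\Lambda}$. The spectrum of $G$ is symmetric. By Markov's inequality, with probability at least $1-\delta/2$,
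\begin{equation*}
\norm G\leq2\Lambda/\beta=4\gamma\sqrt{N_s\Lambda}.
\end{equation*}

Let $V_i(h)=\tr[B_h^{(i)}\rho^{\otimes n}]$. Evaluating a block of $G$ in the state $\rho^{\otimes n}$ gives, for every $i$,
\begin{equation}\label{eq:regret}
\Big|\sum_{\text{steps}}[\gamma sV_i(hy)-V_i(hx)]\Big|\leq4\gamma\sqrt{N_s\Lambda}.
\end{equation}
We also have $V_i(h)=\sum_y\tr[E_{y|h}\rho]V_i(hy)$. Hence the terms $\gamma sV_i(hy)-V_i(h)$ are martingale differences with conditional range at most $2\gamma$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/2$ their sum has modulus at most $2\gamma\sqrt{N_s\Lambda}$ for all $i$.

Subtracting this sum from the one in Eq.~\eqref{eq:regret} leaves the terms $V_i(h)-V_i(hx)$. Along each generated history $h_r$ they telescope to $\E_\rho f_i-f_i(h_r)$. We conclude that
\begin{equation*}
\Big|\E_\rho f_i-\frac1R\sum_{r=1}^Rf_i(h_r)\Big|\leq6\gamma\sqrt{n\Lambda/R}\leq\epsilon.\qedhere
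\end{equation*}
\end{proof}

\begin{thebibliography}{99}
\bibitem{cai} Z. Cai \emph{et al.}, Rev. Mod. Phys. \textbf{95}, 045005 (2023).
\bibitem{temme} K. Temme, S. Bravyi, and J. M. Gambetta, Phys. Rev. Lett. \textbf{119}, 180509 (2017).
\bibitem{endo} S. Endo, S. C. Benjamin, and Y. Li, Phys. Rev. X \textbf{8}, 031027 (2018).
\bibitem{quek} Y. Quek, D. Stilck Fran\c ca, S. Khatri, J. J. Meyer, and J. Eisert, Exponentially tighter bounds on limitations of quantum error mitigation, arXiv:2210.11505.
\bibitem{takagi} R. Takagi, H. Tajima, and M. Gu, Universal sampling lower bounds for quantum error mitigation, arXiv:2208.09178.
\bibitem{jnane} H. Jnane, J. Steinberg, Z. Cai, H. C. Nguyen, and B. Koczor, Quantum error mitigated classical shadows, arXiv:2305.04956.
\bibitem{hkp} H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{cem} J. I. Cirac, A. K. Ekert, and C. Macchiavello, Phys. Rev. Lett. \textbf{82}, 4344 (1999).
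\bibitem{lthc} Z. Li, E. Theil, A. W. Harrow, and I. Chuang, Quantum purity amplification for arbitrary eigenstates and multiple outputs, arXiv:2605.21570.
\bibitem{ssw} T. Scharnhorst, J. Spilecki, and J. Wright, Nonasymptotic bounds for quantum purity amplification, arXiv:2605.27262.
\bibitem{koczor} B. Koczor, New J. Phys. \textbf{23}, 123047 (2021).
\bibitem{yuan} X. Yuan, B. Regula, R. Takagi, and M. Gu, Phys. Rev. Lett. \textbf{132}, 050203 (2024).
\bibitem{liucai} K. Liu and Z. Cai, Quantum error mitigation for sampling algorithms, arXiv:2502.11285.
\bibitem{onishi} S. Onishi, O. Hahn, and R. Takagi, Weak distillation of quantum resources, arXiv:2603.25358.
\bibitem{zhao} B. Zhao \emph{et al.}, Retrieving non-linear features from noisy quantum states, arXiv:2309.11403.
\bibitem{lmr} S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. \textbf{10}, 631 (2014).
\bibitem{kimmel} S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, and T. J. Yoder, npj Quantum Inf. \textbf{3}, 13 (2017).
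\bibitem{dalzell} A. M. Dalzell \emph{et al.}, A distillation-teleportation protocol for fault-tolerant QRAM, arXiv:2505.20265.
\bibitem{gao} J. Gao, Phys. Rev. A \textbf{92}, 052331 (2015).
\bibitem{hoeffding} W. Hoeffding, Ann. Math. Stat. \textbf{19}, 293 (1948).
\bibitem{kuntz} J. Kuntz, F. R. Crucinio, and A. M. Johansen, Stat. Comput. \textbf{32}, 12 (2022).
\bibitem{blackwell} D. Blackwell, Pacific J. Math. \textbf{6}, 1 (1956).
\bibitem{ahk} S. Arora, E. Hazan, and S. Kale, Theory Comput. \textbf{8}, 121 (2012).
\bibitem{gps} D. Grier, H. Pashayan, and L. Schaeffer, Quantum \textbf{8}, 1373 (2024).
\bibitem{ekert} A. K. Ekert \emph{et al.}, Phys. Rev. Lett. \textbf{88}, 217901 (2002).
\bibitem{regula} B. Regula, R. Takagi, and M. Gu, Quantum \textbf{5}, 522 (2021).
\bibitem{kannan} I. Kannan, H. Putterman, and J. Cotler, Fault-tolerant quantum processing of physical experiments, arXiv:2605.02057.
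\bibitem{beigi} S. Beigi and M. Tomamichel, Lower bounds on error exponents via a new quantum decoder, arXiv:2310.09014.
\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, Proc. STOC (2019), arXiv:1806.01838.
\bibitem{petz} D. Petz, Rep. Math. Phys. \textbf{23}, 57 (1986).
\bibitem{marvian} I. Marvian, Nat. Commun. \textbf{11}, 25 (2020).
\bibitem{guta} M. Gu\c t\u a and C. Butucea, J. Math. Phys. \textbf{51}, 102202 (2010).
\bibitem{cchl} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, Proc. FOCS (2021).
\bibitem{marcus} M. Marcus, Bull. Amer. Math. Soc. \textbf{69}, 494 (1963).
\end{thebibliography}

\end{document}
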